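# A Short Proof of Greedy Optimality in the Two-User, Three-State Markov Downlink under the Murugesan–Schniter Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a base station that serves one of two users in each slot and learns only the channel state of the user it serves. The channels are independent, positively correlated three-state Markov chains with a common transition matrix $(p_{ij})$, started in steady state. Under the conditions $p_{12}=p_{22}=p_{32}$ and $p_{23}p_{31}\ge p_{21}p_{13}$, Murugesan and Schniter proved that the greedy policy is optimal among the policies that keep a user who reports the best state. We derive this theorem from one scalar recursion, without dynamic programming. Under the same conditions, one further inequality shows that the greedy policy is optimal among all policies, as those authors conjectured. The recursion also gives the optimal sum reward in closed form.

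## 1 Introduction

Opportunistic scheduling raises the throughput of a shared wireless link by serving users while their channels are strong [1]. When the channels have memory, feedback from earlier transmissions helps to predict which user is strong. A scheduling decision then affects both the present reward and the information available later. The greedy policy ignores the second effect. It is nevertheless optimal for identical two-state Markov channels when there are two users [2], and for any number of users when the channels are positively correlated [3]. For two users, the proof in [4] gives a simple reason: the expected reward of a greedy decision does not depend on the earlier decisions.

This independence generally fails with three states. Murugesan and Schniter [5, Proposition 12] showed that, under two conditions on the transition matrix, the greedy policy remains optimal among the policies that never drop a user just seen in the best state. They conjectured that this restriction on the policies is unnecessary [5, Conjecture 13]. Their proof is a backward induction. It expands the value function over nine joint states, uses a second induction to find the sign of a value difference, and checks six families of belief pairs using monotonicity lemmas for powers of the transition matrix.

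Later work treats more users and more states. Ouyang and Teneketzis [6] and Wang [7] obtain sufficient conditions for greedy optimality by bounding differences of value functions. Their hypotheses do not cover the setting of [5], as an example in Section 4 shows. Wang, Chen, Yu and Zhang [8] report the optimality of a round robin greedy policy when $N-1$ of $N$ multistate channels are used. We know that letter only in summary and have not compared its hypotheses with those of [5].

Our proof measures by how much the independence used in [4] fails. Run any policy up to slot $t$, and then take one round robin step. The resulting probability of meeting the worst state is a policy-independent term plus a nonnegative multiple of the corresponding probability in slot $t$. A lead in one slot therefore carries over to the next. This observation replaces the value functions, the matrix power lemmas and the six cases. None of the cited results is used in our proofs.

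Section 2 sets up the problem, and Section 3 derives the recursion and the structure of the greedy policy. Section 4 proves the theorem of [5] and then the conjecture. Section 5 computes the sum reward capacity, and Section 6 concludes. The appendices are needed only for the results that go beyond the theorem of [5].

## 2 Problem Setup

### 2.1 Channel Model

The two users have independent Markov channels on $\{1,2,3\}$ with the same irreducible transition matrix $P=(p_{ij})$. State 1 is the worst and state 3 the best. Throughout the paper we make the following assumptions, all of which are among the hypotheses of [5, Proposition 12]:

$$p_{11}\ge p_{21}\ge p_{31},\qquad p_{12}=p_{22}=p_{32}=:c,\qquad p_{23}p_{31}\ge p_{21}p_{13}. \tag{1}$$

The first is what positive correlation means here. By the second, the steady state vector has the form $\mathbf p_{ss}=(s,\,c,\,1-c-s)$. Both channels start in steady state unless we say otherwise.

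### 2.2 Scheduling Problem

In each slot $t=1,\dots,m$, the base station schedules one user. If that user is in state $i$, the station earns $\alpha_i$ and receives the feedback $F_i$, where $0=\alpha_1\le\alpha_2\le\alpha_3=1$. The waiting user is not observed. Scheduling has no effect on the evolution of the channels.

### 2.3 Formal Problem Definition

*Policy*: A policy chooses a user on the basis of past decisions and feedback. It may be randomized and may depend on the horizon $m$. We call it *retaining* if it always schedules the same user again after $F_3$.

*Belief*: Given the scheduler's history, the two current states are independent. Indeed, a product distribution stays a product when one coordinate is observed, and also when the coordinates make independent transitions. Since the middle column of $P$ is constant, each factor has the form $(z,\,c,\,1-c-z)$. We call $z$ the *risk* of the user. In slot $t$, we write $x_t$ for the risk of the scheduled user and $y_t$ for that of the waiting user.

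*Belief update*: A user who reports $F_i$ has risk $p_{i1}$ in the next slot. The risk of a waiting user moves from $z$ to

$$T(z)=zp_{11}+cp_{21}+(1-c-z)p_{31}=p_{31}+\kappa+\lambda z, \tag{2}$$

where

$$\lambda=p_{11}-p_{31},\qquad \kappa=c\,(p_{21}-p_{31}).$$

Irreducibility gives $p_{11}<1$, so $0\le\kappa\le\lambda<1$. As an average of the first column of $P$, the new risk $T(z)$ lies in $[p_{31},p_{11}]$. From $T(s)=s$ and (1), we also have

$$(1-\lambda)(s-p_{21})=T(p_{21})-p_{21}=p_{23}p_{31}-p_{21}p_{13}\ge0. \tag{3}$$

Thus $s\ge p_{21}$ and $T(p_{21})\ge p_{21}$.

*Reward*: Put $\rho=1-c+c\alpha_2$. The expected reward in slot $t$ is $\rho-\mathrm E x_t$, so the total expected reward is

$$V_m=m\rho-\sum_{t=1}^m \mathrm E x_t. \tag{4}$$

The *sum reward* is $\limsup_{m\to\infty}V_m/m$. A policy that maximizes $V_m$ for every $m$ also maximizes the sum reward.

## 3 Structure of the Greedy Policy

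The greedy policy maximizes the expected immediate reward, so it schedules a user of smaller risk. Ties may be broken in any way. If they are broken in favor of the current user, the greedy policy is retaining, because $p_{31}\le T(y_t)$.

Fix an arbitrary policy. After slot $t$, the *round robin rule* nominates the waiting user if the feedback was $F_1$, and the scheduled user otherwise. The policy need not follow this nomination. Let $u_{t+1}$ be the risk of the nominee in slot $t+1$, and let $v_{t+1}$ be the risk of the other user. There are three possibilities.

| Feedback in slot $t$ | Conditional probability | $u_{t+1}$ | $v_{t+1}$ |
|---|---|---|---|
| $F_1$ | $x_t$ | $T(y_t)$ | $p_{11}$ |
| $F_2$ | $c$ | $p_{21}$ | $T(y_t)$ |
| $F_3$ | $1-c-x_t$ | $p_{31}$ | $T(y_t)$ |

Let $q_t$ be the probability that both channels are in state 1 in slot $t$. It does not depend on the policy, and in steady state it equals $s^2$.

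**Lemma 1.** *Under every policy, the expected risk of the nominee is*

$$\mathrm E u_{t+1}=T(q_t)+\kappa\,\mathrm E x_t. \tag{5}$$

*Proof.* By the table and (2), the conditional mean of $u_{t+1}$ is

$$x_tT(y_t)+cp_{21}+(1-c-x_t)p_{31}=p_{31}+\kappa+\lambda x_ty_t+\kappa x_t.$$

The product $x_ty_t$ is the conditional probability that both channels are in state 1. Hence $\mathrm E[x_ty_t]=q_t$, and taking expectations gives (5). □

For two-state channels ($c=0$), the last term of (5) vanishes, and we recover the observation behind [4, Proposition 2]. The constant $\kappa$ also occurs in the backward recursion [5, (23)], in the form $p_{33}p_{22}-p_{23}p_{32}$.

The next statement is a version of the round robin structure found in [5, Proposition 5].

**Proposition 2.** *Suppose that $y_1\ge p_{21}$ and that the policy is retaining or greedy. Then the nominee is always a greedy choice: $u_{t+1}\le v_{t+1}$ for all $t\ge1$.*

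*Proof.* If $y_t\ge p_{21}$, then (3) and the monotonicity of $T$ give

$$p_{31}\le p_{21}\le T(y_t)\le p_{11}.$$

So $u_{t+1}\le v_{t+1}$ in every row of the table. Moreover, the only risk in the table that can be below $p_{21}$ is that of a user who has just reported $F_3$. When it is, both kinds of policy schedule that user. Hence $y_{t+1}\ge p_{21}$, and the argument repeats. □

## 4 On the Optimality of the Greedy Policy

We can now prove [5, Proposition 12], in a form that holds slot by slot.

**Proposition 3.** *Under (1), with the channels started in steady state, the greedy policy earns in every slot at least the expected reward of any retaining policy. It is therefore optimal among retaining policies, for every horizon and for the sum reward.*

*Proof.* Under every policy, $x_1=y_1=s\ge p_{21}$. By Proposition 2, a retaining policy has $x_{t+1}\ge u_{t+1}$, while the greedy policy has $x_{t+1}=u_{t+1}$. Lemma 1 then gives

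$$\mathrm E x_{t+1}\ge T(q_t)+\kappa\,\mathrm E x_t,\quad\text{with equality for the greedy policy.} \tag{6}$$

Since $\kappa\ge0$, induction on $t$ shows that the greedy policy has the smallest $\mathrm E x_t$ for every $t$. □

This completes the proof of the theorem of [5]. The argument also applies from any later history of a retaining policy. All it needs at the start is that $y_1\ge p_{21}$ and that the greedy choice minimizes $x_1$.

A policy that is not retaining can leave a user waiting with risk below $p_{21}$, and may later use that user to beat the nominee. The next lemma shows that this gain never exceeds the loss incurred in preparing it.

We allow the independent initial states to have any distributions of the form $(z,\,c,\,1-c-z)$, possibly different for the two users. Let $u_1\le v_1$ be the two initial risks, and call a user of risk $u_1$ the nominee for slot 1.

**Lemma 4.** *Suppose that $v_1\ge p_{21}$. Under every policy and on every sample path, the accumulated risk of the scheduled users is at least that of the nominees:*

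$$\sum_{t=1}^n x_t\ \ge\ \sum_{t=1}^n u_t\qquad(1\le n\le m). \tag{7}$$

The proof is a telescoping sum, given in Appendix A. The lemma lets us repeat the proof of Proposition 3 with partial sums, which establishes [5, Conjecture 13].

**Proposition 5.** *Under (1), suppose that at least one initial risk is at least $p_{21}$, as is the case in steady state. Then the greedy policy is optimal among all policies, for every horizon and for the sum reward.*

*Proof.* Fix a horizon $m$ and a policy. Put $C_n=\sum_{t=1}^n\mathrm E x_t$, with $C_0=0$. Lemmas 4 and 1 give

$$C_n\ \ge\ u_1+\sum_{t=1}^{n-1}T(q_t)+\kappa\,C_{n-1}\qquad(1\le n\le m). \tag{8}$$

The greedy policy has $x_1=u_1$ and $y_1=v_1\ge p_{21}$. By Proposition 2, it has $x_t=u_t$ for all $t$, so it attains equality in (8). The first two terms on the right do not depend on the policy, and $\kappa\ge0$. By induction, the greedy policy minimizes every $C_n$. By (4), it maximizes $V_m$. □

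To compare these results with [6, 7], consider

$$P=\begin{bmatrix}0.7&0.2&0.1\\0.2&0.2&0.6\\0.1&0.2&0.7\end{bmatrix},$$

which satisfies (1). Assumption (A3) of [6] would require either $T(p_{31})\ge p_{21}$ or $T(p_{11})\le p_{21}$. Here $T(p_{31})=0.18$, $p_{21}=0.2$ and $T(p_{11})=0.54$, so both alternatives fail. Without discounting, Assumption 1.5 of [7] would require $\lambda/(1-\lambda)\le1$, whereas $\lambda=0.6$.

## 5 Sum Reward Capacity and the Genie-Aided System

The sum reward capacity is the largest sum reward of any policy. In [5, Proposition 9], it is bounded above by the sum reward $S_{UB}$ of a genie-aided scheduler. That scheduler learns both states at the end of each slot and next serves the user whose state was better. Under (1), the recursion (6) gives the capacity exactly.

**Proposition 6.** *Under (1), with the channels started in steady state, the sum reward capacity is*

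$$\eta^*=\rho-x^*,\qquad\text{where}\quad x^*=\frac{T(s^2)}{1-\kappa}. \tag{9}$$

*Its gap to the genie-aided system is $S_{UB}-\eta^*=\kappa\,(1-c-2s+x^*)$.*

The proof is in Appendix B. The factor $1-c-2s+x^*$ is the limiting probability that the waiting user is in state 3 under the greedy policy. The genie improves on the round robin rule only when this happens while the scheduled user is in state 2.

## 6 Conclusion

For two users whose channels satisfy (1), past scheduling affects the expected outcome of a round robin step through a single number, the expected risk in the preceding slot. This dependence is monotone. From a steady state start, it makes the greedy policy optimal in each slot among retaining policies. With one sample path inequality, it also makes the greedy policy optimal over every horizon among all policies. We make no claim for more than two users or for matrices outside (1).

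## A Proof of Lemma 4

We use a potential function, a standard device of amortized analysis [9]. Write $z^+=\max(z,0)$, and put

$$e_0=0,\qquad e_t=(p_{21}-y_t)^+\quad(t\ge1).$$

For every $t\ge1$,

$$u_t\le\max(v_t,p_{21})\qquad\text{and}\qquad(p_{21}-v_t)^+\le e_{t-1}. \tag{10}$$

For $t=1$, these hold because $u_1\le v_1$ and $p_{21}\le v_1$. For $t>1$, the first is read off the table. The table also shows that $v_t\ge T(y_{t-1})$, so (3) gives the second:

$$p_{21}-v_t\le T(p_{21})-T(y_{t-1})=\lambda\,(p_{21}-y_{t-1})\le e_{t-1}.$$

We claim that

$$u_t+e_t\le x_t+e_{t-1}. \tag{11}$$

If the nominee is scheduled, then $(x_t,y_t)=(u_t,v_t)$, and (11) is the second inequality in (10). Otherwise $(x_t,y_t)=(v_t,u_t)$, and (10) gives

$$u_t+e_t=\max(u_t,p_{21})\le\max(v_t,p_{21})=v_t+(p_{21}-v_t)^+\le x_t+e_{t-1}.$$

Summing (11) over $t=1,\dots,n$ and using $e_n\ge0=e_0$ yields (7). □

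## B Proof of Proposition 6

By (6), the greedy policy satisfies $\mathrm E x_{t+1}=T(s^2)+\kappa\,\mathrm E x_t$ with $x_1=s$. Hence

$$\mathrm E x_t=x^*+\kappa^{t-1}(s-x^*)\longrightarrow x^*.$$

Equation (4) and Proposition 5 now give (9).

The better of two independent steady state channels is in state 1 with probability $s^2$, and in state 2 with probability $2sc+c^2$. From slot 2 on, the genie-aided scheduler therefore has expected risk

$$p_{31}+\lambda s^2+\kappa(2s+c)=T(s^2)-\kappa(1-c-2s).$$

Subtracting this from $x^*=T(s^2)+\kappa x^*$ gives the stated gap. □

## References

[1] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," *Proc. IEEE International Conference on Communications*, 1995.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," arXiv:0712.0035, 2007.

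[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multi-channel opportunistic access," arXiv:0811.0637, 2008.

[4] S. Murugesan, P. Schniter, and N. B. Shroff, "Multiuser scheduling in a Markov-modeled downlink using randomly delayed ARQ feedback," arXiv:1002.3312, 2010.

[5] S. Murugesan and P. Schniter, "Opportunistic multiuser scheduling in a three state Markov-modeled downlink," arXiv:0904.1754, 2009.

[6] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993, 2013.

[7] K. Wang, "Optimality of myopic policy for restless multiarmed bandit with imperfect observation," arXiv:1602.00195, 2016.

[8] K. Wang, L. Chen, J. Yu, and D. Zhang, "Optimality of myopic policy for multistate channel access," *IEEE Communications Letters*, vol. 20, pp. 300–303, 2016.

[9] R. E. Tarjan, "Amortized computational complexity," *SIAM Journal on Algebraic and Discrete Methods*, vol. 6, pp. 306–318, 1985.
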